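# REORDERING THE POWERS IN THE CYCLIC MANN SCHEME: STRONG CONVERGENCE FOR LINEAR STRICTLY ASYMPTOTICALLY PSEUDOCONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic modified Mann scheme uses the $s$-th powers of finitely many mappings in its $s$-th cycle. We show that the order in which the powers are used can decide strong convergence. We give an explicit rearrangement of $1,2,3,\dots$ for which the scheme, with a constant parameter in $(k,1)$, converges strongly for every finite family of linear $k$-strictly asymptotically pseudocontractive mappings of a Hilbert space with summable asymptotic constants. In contrast, fix $\beta<1$. If the exponents satisfy $m_s=s+O(s^\beta)$, or are nondecreasing and unbounded with increments $O(m_s^\beta)$, then strong convergence fails for some orthogonal operator and orthogonal projection, for all parameter sequences bounded away from $0$ and $1$.

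**Keywords:** strictly asymptotically pseudocontractive mapping, cyclic iteration, rearrangement, strong convergence, Hilbert space.

**Mathematics Subject Classification:** 47H09, 47H10, 47J25.

## 1. INTRODUCTION AND PRELIMINARIES

Throughout, $H$ is a real Hilbert space, $F(T)$ is the fixed point set of $T\colon H\to H$, and $P_F$ is the orthogonal projection onto a closed subspace $F$. Three classes of mappings will occur.

(1) $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$.

(2) $T$ is *averaged* if $T=\alpha I+(1-\alpha)T'$ with $0<\alpha<1$ and $T'$ nonexpansive.

(3) $T$ is *$k$-strictly asymptotically pseudocontractive*, with $k\in[0,1)$ and constants $0\le r_m\to0$, if for all $x,y$ and $m\ge1$,
$$\|T^mx-T^my\|^2\le(1+r_m)^2\|x-y\|^2+k\|(x-T^mx)-(y-T^my)\|^2. \tag{1.1}$$

For a finite family one can take the same $k$ and $\{r_m\}$ for all members.

A *schedule* is a sequence $\{m_s\}_{s\ge1}$ of positive integers. Given $T_0,\dots,T_{N-1}$ and $x_0\in H$, consider
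$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_i^{m_s}x_n,\qquad n=(s-1)N+i,\quad 0\le i<N. \tag{1.2}$$
For $m_s=1$ this is the cyclic algorithm of Acedo and Xu [1]. For $m_s=s$ and $N=1$ it is Schu's modified Mann iteration [13]. For $m_s=s$ and general $N$ it is, up to an idle first cycle, scheme (1.12) of Saluja [12]. For mappings defined on the whole space, Saluja's results read as follows.

**Theorem 1.1** ([12]). *Let $T_0,\dots,T_{N-1}$ satisfy (1.1) with $\sum r_m<\infty$ and have a common fixed point. Let $m_s=s$ and $k+\epsilon<\alpha_n<1-\epsilon$ for some $\epsilon>0$. If each $I-T_i$ is demiclosed at zero, then (1.2) converges weakly to a common fixed point. If some $T_i$ is semi-compact, then it converges strongly.*

For nonlinear mappings, Mann's iteration need not converge strongly (Genel and Lindenstrauss [7]). For schemes without powers, the classical substitute for compactness is linearity.

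**Theorem 1.2** ([3]; see [5, Example 5.29]). *If $T$ is linear and averaged, then $T^nx\to P_{F(T)}x$ strongly for every $x\in H$.*

Products of averaged mappings are averaged. Hence the Acedo–Xu algorithm with a constant parameter converges strongly for every linear nonexpansive family. Theorem 1.2 also contains Halperin's theorem on cyclic projections [8]. Recently, Bauschke and Gao [6] and Bartz, Bauschke and Gao [4] allowed variable parameters for a single linear nonexpansive mapping, in which case the factors commute. Ando, Miyamoto and Ozawa [2] proved strong convergence for the products of a decreasing sequence of positive contractions. The factors in (1.2) need not be periodic, commuting or self-adjoint, so these results do not apply to it.

Condition (1.1) improves as the exponent grows, which is why large powers are used. It gives no reason to use them in increasing order. This suggests a question.

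*Can the powers in Saluja's scheme be rescheduled so that linearity again implies strong convergence?*

We show that, for a constant parameter, a suitable shuffle of the powers achieves this, whereas slowing their growth never does.

For $W=2,4,8,\dots$ and $0\le j<W$, let $h_j\in\{0,\dots,W-1\}$ be the residue of $(5^j-1)/4$ modulo $W$. This is the standard congruential generator $h\mapsto5h+1$. Since $5$ has order $W$ modulo $4W$, the $h_j$ are distinct. Also
$$h_{j+1}-h_j\equiv4h_j+1\equiv5^j\pmod W. \tag{1.3}$$

The *shuffled schedule* starts with $1,2,3$ and continues with one *block* for each $W=2,4,8,\dots$. The block consists of one *run* for each $c=0,2,\dots,W-2$. The run lists, for $j=0,\dots,W-1$, the sextuples
$$a,\ a+W,\ b,\ b+1,\ b+W^2,\ b+W^2+1,\qquad a=W^2+Wc+h_j,\quad b=2W^2+Wh_j+c. \tag{1.4}$$
Each block lists every integer of $[W^2,4W^2)$ once. The schedule is therefore a permutation of the positive integers with $s/4<m_s<4s$. It begins
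$$1,2,3,\ \ 4,6,8,9,12,13,\ \ 5,7,10,11,14,15,\ \ 16,20,32,33,48,49,\ \dots$$

Theorem 2.1 proves strong convergence for this schedule. Theorems 2.3 and 2.4 give the counterexamples. The proofs rest on three lemmas. The letter $C$ denotes constants that may change from line to line.

**Lemma 1.3.** *Let $T$ be linear and satisfy (1.1). Put $\rho_m=r_m+r_m^2/2$ and*
$$q_m(x)=\langle x-T^mx,x\rangle+\rho_m\|x\|^2.$$
*Then $T$ is power bounded, $T^*$ satisfies (1.1) with the same constants and the same forms $q_m$, and $F(T)=F(T^*)$. Moreover, for $\lambda>0$,*
$$(1-k)\|x-T^mx\|^2\le2q_m(x), \tag{1.5}$$
$$\|x-\lambda(x-T^mx)\|^2\le(1+2\lambda\rho_m)\|x\|^2-2\lambda\Big(1-\frac{\lambda}{1-k}\Big)q_m(x). \tag{1.6}$$

*Proof.* Expanding squares shows that (1.1), (1.5) and
$$\|kI+(1-k)T^m\|^2\le1+2(1-k)\rho_m$$
are equivalent. The last condition gives power boundedness and passes to adjoints. Expanding the left side of (1.6) and using (1.5) proves (1.6). If $Tx=x$, then (1.5) for $T^*$ gives $T^{*m}x\to x$, so $T^*x=x$. The converse follows by symmetry. □

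The next lemma explains the choice of $h_j$. Its point is that the constant does not depend on $W$.

**Lemma 1.4.** *Let $S$ be linear with $\sup_{n\ge0}\|S^n\|\le L$, and let $W\ge2$ be a power of two. Suppose that $u_0,\dots,u_{W-1}\in H$ satisfy $\|u_j-S^Wu_j\|\le\eta_j$ for all $j$, and*
$$\|u_{j+1}-u_j\|\le\eta_j,\qquad\|S^{h_{j+1}}u_j-S^{h_j}u_j\|\le\eta_j\qquad(j\le W-2).$$
*Put $\Delta=(W\sum\eta_j^2)^{1/2}$. If $u=\sum w_ju_j$ with $|w_j|\le1$, then*
$$\|u-S^au\|\le C\Delta\qquad(0\le a\le W),$$
*where $C$ depends only on $L$.*

*Proof.* Let $\Phi_j$ be the $W$-periodic function with $\Phi_j(n)=S^nu_j$ for $0\le n<W$. Then $\|\Phi_j(n)-S^nu_j\|\le L\eta_j$ for $0\le n<2W$. Hence, for $j\le W-2$ and all $n$,
$$\|\Phi_{j+1}(n)-\Phi_j(n)\|\le L\eta_j,\qquad\|\Phi_j(n+h_{j+1})-\Phi_j(n+h_j)\|\le3L\eta_j.$$
Complexify $H$, put $\omega=\exp(2\pi\mathrm i/W)$, and write $\hat\Phi(\xi)=W^{-1}\sum_{n=0}^{W-1}\Phi(n)\omega^{-\xi n}$. Set $e_{W-1}=0$ and, for $j\le W-2$,
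$$e_j(\xi)=\|\hat\Phi_{j+1}(\xi)-\hat\Phi_j(\xi)\|+|\omega^{\xi5^j}-1|\,\|\hat\Phi_j(\xi)\|.$$
By (1.3) and Parseval's identity, $\sum_\xi e_j(\xi)^2\le16L^2\eta_j^2$.

Fix $\xi\not\equiv0\pmod W$. Call $j\le W-2$ *good* if $|\omega^{\xi5^j}-1|\ge1$, and *bad* otherwise. Suppose that $j,\dots,j+t-1$ are bad. For $0\le l<t$, the number $\xi5^{j+l}$ has a residue $y_l$ with $|y_l|<W/6$. The integer $y_{l+1}-5y_l$ is divisible by $W$ and smaller than $W$ in modulus, so it vanishes. Thus
$$0<|y_0|<5^{1-t}W/6.$$
This is impossible for $t=W-1$, so a good index exists.

Furthermore, $y_0$ is a multiple of $g=\gcd(\xi,W)$, so it has at most $5^{1-t}W/(3g)$ possible values. For each of them the congruence $\xi(4h_j+1)\equiv y_0$ holds for at most $4g$ indices $j$. There are therefore at most $C5^{-t}W$ strings of $t$ consecutive bad indices.

Cut $\{0,\dots,W-1\}$ after every good index except the last. Each resulting interval $J$ consists of one good index, at most two maximal bad strings, and possibly $W-1$. Consequently
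$$\sum_J|J|^3\le CW\Big(1+\sum_t t^35^{-t}\Big)\le CW.$$
Comparison with the good index gives $\|\hat\Phi_j(\xi)\|\le\sum_{l\in J}e_l(\xi)$ for $j\in J$. By the Cauchy–Schwarz inequality,
$$\sum_j\|\hat\Phi_j(\xi)\|\le\sum_J|J|^{3/2}\Big(\sum_{l\in J}e_l(\xi)^2\Big)^{1/2}\le C\Big(W\sum_le_l(\xi)^2\Big)^{1/2}.$$

It follows that $\Phi=\sum w_j\Phi_j$ satisfies $\sum_{\xi\not\equiv0}\|\hat\Phi(\xi)\|^2\le C\Delta^2$. By Parseval's identity, for each $a$ there is $n\in[0,W)$ with $\|\Phi(n+a)-\Phi(n)\|\le C\Delta$. Since $\|u-S^Wu\|\le\sum\eta_j\le\Delta$, we obtain $\|S^{n+a}u-S^nu\|\le C\Delta$. Now apply $S^{W-n}$ and replace $S^Wu$ by $u$. □

**Lemma 1.5.** *Let $S$ be the bilateral shift on $\ell^2(\mathbb Z)$. Let $d,t$ be integers with $1\le d\le t/2$, and let $\theta>0$. There is a finitely supported unit vector $e=e(t,d,\theta)$ such that*

(i) *$\|e-S^me\|\le\theta+\pi|m-t|/d$ for all $m$;*

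(ii) *$\langle e,S^me\rangle=0$ whenever $d\le|m-t|\le t/2$.*

*Proof.* Let $v$ be the unit vector supported on $\{1,\dots,d\}$ with $v(j)$ proportional to $\sin(\pi j/(d+1))$. Then $\langle v,Sv\rangle=\cos(\pi/(d+1))$, so $\|v-Sv\|\le\pi/d$. Take an integer $R\ge2/\theta^2$ and put $e=R^{-1/2}\sum_{j=0}^{R-1}S^{jt}v$. By disjointness of supports, $\|e-S^te\|=\sqrt{2/R}$ and $\|e-Se\|=\|v-Sv\|$. This gives (i). In case (ii), the supports of $e$ and $S^me$ are disjoint modulo $t$. □

## 2. MAIN RESULTS

**Theorem 2.1.** *Let $T_0,\dots,T_{N-1}\colon H\to H$ be linear $k$-strictly asymptotically pseudocontractive mappings with $\sum r_m<\infty$, and let $F=\bigcap_iF(T_i)$. Let $\{x_n\}$ be generated by (1.2) with the shuffled schedule and a constant parameter $\alpha_n=\alpha\in(k,1)$. Then $x_n\to P_Fx_0$ strongly for every $x_0\in H$.*

*Proof.* Put $\lambda=1-\alpha$ and $\mathcal T=\{T_i,T_i^*:0\le i<N\}$. Below, $T$ is any member of $\mathcal T$, and $q_m$ is its form from Lemma 1.3. Constants may depend on the family, on $\alpha$ and on $x_0$.

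**Step 1: weak convergence.** Write $v_{s,i}=x_{(s-1)N+i}$ and $v_s=v_{s,0}$. With $q_{i,m}$ denoting the form of $T_i$, set
$$\varepsilon_s^2=\rho_{m_s}+\sum_{i<N}q_{i,m_s}(v_{s,i}).$$
The schedule is a permutation, so $\sum\rho_{m_s}<\infty$. Since $\lambda<1-k$, inequality (1.6) shows that $\lim\|x_n\|$ exists and that $\sum\varepsilon_s^2<\infty$. The functions $\sqrt{q_m}$ are seminorms bounded by $C\|\cdot\|$. Hence (1.5) gives
$$\max_{0\le i\le N}\|v_{s,i}-v_s\|+\sqrt{q_{m_s}(v_s)}+\|v_s-T^{m_s}v_s\|\le C\varepsilon_s. \tag{2.1}$$
Power boundedness also gives
$$\|y-T^dy\|\le\|y-T^{m+d}y\|+C\|y-T^my\|. \tag{2.2}$$
Every sextuple contains two consecutive integers, so $\|x_n-T_ix_n\|\to0$ for each $i$. All weak cluster points thus lie in $F$. Since $F(T_i)=F(T_i^*)$, we have $P_Fx_n=P_Fx_0$ for all $n$. Therefore $x_n\rightharpoonup p:=P_Fx_0$. It remains to show that $\lim\|x_n\|=\|p\|$.

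**Step 2: weighted sums over a run.** Regard a run $R$ as a set of $6W$ consecutive indices $s$, and put
$$M=W^2,\qquad E=\sum_{s\in R}\varepsilon_s^2,\qquad\delta=\sqrt{WE}.$$
Its exponents lie in $[M,4M)$, and $\sum_{s\in R}\varepsilon_s\le\sqrt6\,\delta$. Define
$$D_M(y)=\max\{\|y-T^ay\|:T\in\mathcal T,\ 0\le a\le4M\}.$$
This seminorm is bounded by $C\|y\|$, and $D_M\le D_{M'}\le C(M'/M)D_M$ for $M\le M'$. We claim that
$$D_M\Big(\sum_{s\in R}w_sv_s\Big)\le C\delta\qquad\text{whenever }|w_s|\le1. \tag{2.3}$$

Let $u_j$ be the vector $v_s$ at the start of sextuple $j$. Let $\eta_j$ be the sum of $\varepsilon_s$ over sextuples $j$ and $j+1$ of the run, the latter being omitted if $j=W-1$. For $j\le W-2$ we have $\|u_{j+1}-u_j\|\le C\eta_j$. By (1.4), (2.1) and (2.2), the bound $\|u_j-T^du_j\|\le C\eta_j$ holds for $d=W$ and $d=W^2$. If $j\le W-2$, it also holds for $d=|h_{j+1}-h_j|$ and $d=W|h_{j+1}-h_j|$.

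Lemma 1.4 therefore applies to both $S=T$ and $S=T^W$, with $C\eta_j$ in place of $\eta_j$ and with $\Delta\le C\delta$. Each $a\le4M$ is a sum of at most five numbers of the form $d$ or $Wd$ with $0\le d\le W$. Finally, replacing each $v_s$ by the corresponding $u_j$ changes the sum in (2.3) by at most $C\delta$ in norm. This proves the claim.

**Step 3: replacing the powers in a run by a single power.** Put
$$G_a=\frac{I-T^a}{a},\qquad A_a=\frac1a\sum_{j=0}^{a-1}T^j.$$
Since $G_a=(I-T)A_a$, we have
$$G_a-G_b=G_a(I-A_b)-G_b(I-A_a). \tag{2.4}$$
All these operators commute. So, for $a\in[M,4M)$, $b\in[M',4M')$ and $M\le M'$,
$$|\langle(G_a-G_b)x,y\rangle|\le\frac2M D_M(x)D_{M'}(y). \tag{2.5}$$

We now give cycle $s$ the duration $m_s$. Let $\tau_s=\sum_{t<s}m_t$, and let $X\colon[0,\infty)\to H$ be the piecewise affine path with $X(\tau_s)=v_s$. The run $R$ occupies an interval $I_R$ of length between $6W^3$ and $24W^3$. Given a measurable $f\colon I_R\to[-1,1]$, put
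$$z=\frac1M\int_{I_R}fX,\qquad V=\int_{I_R}f\dot X,\qquad w_s=\frac1{m_s}\int_{\tau_s}^{\tau_{s+1}}f.$$
By (2.1) and (2.3),
$$\Big\|z-\sum_{s\in R}w_s\frac{m_s}Mv_s\Big\|\le C\delta,\qquad D_M(z)\le C\delta,\qquad\|z\|\le CW. \tag{2.6}$$
Choose an exponent $b$ of the run for which $\rho_b$ is least, so that $\rho_b\le E/W$. We claim that for every $y\in H$,
$$\Big|\Big\langle\sum_{s\in R}w_s(I-T^{m_s})v_s-MG_bz,\ y\Big\rangle\Big|\le C\delta D_M(y). \tag{2.7}$$
By (2.6) and $\|MG_b^*y\|\le D_M(y)$, we may replace $Mz$ by $\sum w_sm_sv_s$. By (2.4), the inner product then equals
$$\sum_sw_s\langle(I-T^{m_s})v_s,(I-A_b^*)y\rangle-\frac1b\sum_{j=0}^{4M-1}\Big\langle(I-T^b)\sum_{s:\,m_s>j}w_sv_s,\ (I-T^{*j})y\Big\rangle.$$
Applying (2.1) to the first sum and (2.3) to the second proves (2.7).

We have $V=-\lambda\sum_i\sum_sw_s(I-T_i^{m_s})v_{s,i}$. Replacing $v_{s,i}$ by $v_s$ changes $\langle V,y\rangle$ by at most $C\delta D_M(y)$. Writing $G_{i,b}=(I-T_i^b)/b$, we obtain
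$$\Big|\langle V,y\rangle+\lambda M\sum_i\langle G_{i,b}z,y\rangle\Big|\le C\delta D_M(y). \tag{2.8}$$

We also need to bound $q_b(z)$. The Cauchy–Schwarz inequality for $q_a$ gives
$$|\langle(I-T^a)x,y\rangle+\langle x,(I-T^a)y\rangle|\le2\sqrt{q_a(x)q_a(y)}+2\rho_a\|x\|\|y\|. \tag{2.9}$$
For $a\in[M',4M')$ with $M'\ge M$, (2.5) and (2.6) give
$$q_a(z)\le C(M'/M)^2\big(q_b(z)+\delta^2\big)+C\rho_aW^2. \tag{2.10}$$
Apply (2.7) to $T$ and to $T^*$ with $y=z$, and add. Then use (2.9), followed by (2.10) with $M'=M$. Since $\rho_{m_s}\le\varepsilon_s^2$ and $\rho_b\|z\|^2\le C\delta^2$, the result is
$$q_b(z)\le C\delta^2+C\sum_{s\in R}\Big(\varepsilon_s\sqrt{q_{m_s}(z)}+W\varepsilon_s^2\Big)\le C\delta^2+C\delta\sqrt{q_b(z)}.$$
Hence
$$q_b(z)\le C\delta^2. \tag{2.11}$$

**Step 4: two runs.** Define
$$B(\tau,\sigma)=\langle\dot X(\tau),X(\sigma)\rangle+\langle X(\tau),\dot X(\sigma)\rangle.$$
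Let $R'$ be $R$ or a later run, and let $g\colon I_{R'}\to[-1,1]$ be measurable. Primes mark the quantities belonging to $R'$ and $g$. We claim that
$$\Big|\int_{I_R}\int_{I_{R'}}f(\tau)g(\sigma)B(\tau,\sigma)\,d\sigma\,d\tau\Big|\le C\big(W'^3E+WW'^2E'\big). \tag{2.12}$$

The integral equals $M'\langle V,z'\rangle+M\langle z,V'\rangle$. Apply (2.8) to both runs, noting that $D_M(z')\le C\delta'$ and $D_{M'}(z)\le C(M'/M)\delta$. Then replace $G_{i,b}$ by $G_{i,b'}$ using (2.5). Up to an error of at most $CM'\delta\delta'$, the integral is
$$-\lambda MM'\sum_i\big(\langle G_{i,b'}z,z'\rangle+\langle z,G_{i,b'}z'\rangle\big).$$
By (2.10), (2.11) and $\rho_{b'}\le E'/W'$,
$$\sqrt{q_{b'}(z)}\le C\frac{M'}M\delta+CW\sqrt{E'/W'},\qquad\sqrt{q_{b'}(z')}\le C\delta'.$$
So (2.9) bounds the integral by $C(M'\delta\delta'+W^3E')$. Since $M'\delta\delta'$ is the geometric mean of $W'^3E$ and $WW'^2E'$, and $W\le W'$, this proves (2.12).

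**Step 5: comparison of correlations.** Fix a run $R_0$, and let $t_0$ be the left endpoint of $I_{R_0}$. In a later block, with parameter $W_1$, choose a run $R_1$ with least $E$, and let $t_1$ be the left endpoint of $I_{R_1}$. The block has $W_1/2$ runs, so
$$W_1E_{R_1}\le2\sum_{s\ge W_1^2}\varepsilon_s^2.$$
By (2.1), the oscillation of $X$ on $I_{R_1}$ tends to zero as $W_1\to\infty$.

Put $K=W_1^3$ and
$$\chi(u)=\frac1K\max\Big\{0,\,1-\Big|\frac uK-1\Big|\Big\},\qquad\Psi(\tau)=\int\chi(u)\langle X(\tau),X(\tau+u)\rangle\,du.$$
The function $\chi$ is a probability density on $[0,2K]$, and $[t_1,t_1+2K]\subset I_{R_1}$. Using Step 1, we find that as $W_1\to\infty$,
$$\Psi(t_1)\to\lim\|x_n\|^2,\qquad\Psi(t_0)\to\langle X(t_0),p\rangle=\|p\|^2. \tag{2.13}$$
On the other hand,
$$\Psi(t_1)-\Psi(t_0)=\int_{t_0}^{t_1}\!\int\chi(\sigma-\tau)B(\tau,\sigma)\,d\sigma\,d\tau.$$
The triangle function is the Fourier transform of Fejér's probability measure $\mu$, so
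$$\chi(\sigma-\tau)=\frac1K\int\cos\Big(\xi\Big(\frac\sigma K-1\Big)-\frac{\xi\tau}K\Big)\,d\mu(\xi).$$
The cosine is a sum of two products $f(\tau)g(\sigma)$ with $|f|,|g|\le1$. Thus (2.12) yields
$$|\Psi(t_1)-\Psi(t_0)|\le\frac CK\sum_{(R,R')}\big(W'^3E+WW'^2E'\big), \tag{2.14}$$
where the sum is over $R_0\le R\le R'\le R_1$ with $\operatorname{dist}(I_R,I_{R'})\le2K$.

All these intervals have length at most $24K$, so the partners of any one run have total length at most $CK$. Hence $\sum_{R'}W'^3\le CK$ for fixed $R$, and $\sum_RW^3\le CK$ for fixed $R'$.

We check that also $\sum_RWW'^2\le CK$ for fixed $R'$. This is clear if every partner $R$ has $W\ge W'/2$. Otherwise the whole block with parameter $W'/2$ lies between $R'$ and one of its partners, which forces $W'^4\le CK$. The sum of $W$ over all runs up to $R'$ is at most $W'^2$, so the bound holds in this case too.

Now (2.13) and (2.14) give
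$$\big|\lim\|x_n\|^2-\|p\|^2\big|\le C\sum_{R\ge R_0}E_R.$$
Letting $R_0$ tend to infinity proves the theorem. □

The counterexamples come from vectors that are almost fixed by the powers used during one stretch of cycles, but not by the powers used during neighbouring stretches. From now on $S$ is the bilateral shift.

**Definition 2.2.** A schedule is *resonant* if it admits the following structure.

A tail of the indices $s$ is divided into consecutive finite intervals, called *stages* $1,2,\dots$. Stage $j$ is divided into $\nu_j\ge2$ intervals, called *windows*, each with at least $3\ell_j$ elements. Here the $\ell_j$ are positive integers, $C^{-1}\le\ell_{j+1}/\ell_j\le C$, and $\sum1/\nu_j<\infty$. The elements in positions $\ell_j+1,\dots,2\ell_j$ of a window are called *active*.

Each window is divided into intervals $c$, called *cells*. The cells carry nonzero finitely supported vectors $e_c\in\ell^2(\mathbb Z)$ such that:

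(a) $\sum_c\|e_c\|<\infty$, and $\sum_{c\subset\text{stage }j}\|e_c\|^{-2}\le C\ell_j$ for all $j$;

(b) $\sum_c\sum_{s\in c}\|e_c-S^{m_s}e_c\|^2<\infty$;

(c) $\langle e_c,S^{m_s}e_c\rangle=0$ if $s$ is active and $c$ lies in the stage of $s$ or an adjacent stage, but outside the window of $s$.

**Theorem 2.3.** *Let the schedule be resonant and $N\ge2$. There are an orthogonal operator $U$ on $\ell^2$, an orthogonal projection $P$ with $F(U)\cap F(P)=\{0\}$, and a point $x_0$ with the following property. For $T_0=U$, $T_1=P$ and $T_i=I$ $(i\ge2)$, and for every $\{\alpha_n\}$ with $0<\inf\alpha_n\le\sup\alpha_n<1$, the sequence (1.2) converges weakly, but not strongly, to $0$.*

*Proof.* **Step 1: the operators.** Let $\{u_j\}$ be an orthonormal basis of a Hilbert space $H_0$, and put
$$a_{j,l}=\cos\frac{\pi l}{2\nu_j}\,u_j+\sin\frac{\pi l}{2\nu_j}\,u_{j+1}\qquad(0\le l\le\nu_j).$$
Let $\gamma$ range over all cells and all stage numbers. For a cell $c$ in window $l$ of stage $j$, where $1\le l\le\nu_j$, put $a_c=a_{j,l}$. For a stage number $j$, put $a_j=u_j$, and let $e_j$ be $\ell_j^{-1/2}$ times a canonical basis vector of $\ell^2(\mathbb Z)$.

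Place each $e_\gamma$ in its own copy $H_\gamma$ of $\ell^2(\mathbb Z)$. On $H=H_0\oplus\bigoplus H_\gamma$ define $U=I\oplus\bigoplus S$. Let $P$ be the projection onto the closed span $Y$ of the vectors $y_\gamma=a_\gamma+e_\gamma$.

Write $|z|_s=\|z-U^{m_s}z\|$. For a finite sum $z=\sum\xi_\gamma y_\gamma$,
$$|z|_s^2=\sum\xi_\gamma^2\|e_\gamma-S^{m_s}e_\gamma\|^2,\qquad\xi_\gamma=\langle z,e_\gamma\rangle/\|e_\gamma\|^2. \tag{2.15}$$
Finite support gives $\inf_{m\ge1}\|e_\gamma-S^me_\gamma\|>0$. Hence $|\langle z,e_\gamma\rangle|\le C_\gamma|z|_s$ on $Y$ for all $s$. On $Y$, each $\langle z,u_j\rangle$ is a fixed finite combination of the numbers $\langle z,e_\gamma\rangle$, so these numbers determine $z$. It follows that $F(U)\cap Y=\{0\}$, and that every bounded sequence $z_s\in Y$ with $|z_s|_s\to0$ is weakly null.

The form $\langle U^mz,w\rangle$ is symmetric on $Y$, as one checks on the generators. Therefore
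$$|\langle z-U^{m_s}z,w\rangle|=\tfrac12|\langle z-U^{m_s}z,w-U^{m_s}w\rangle|\le\tfrac12|z|_s|w|_s\qquad(z,w\in Y). \tag{2.16}$$

Let $s$ be active in window $l$ of stage $j$, and let $a^\perp$ be a unit vector in $\operatorname{span}\{u_j,u_{j+1}\}$ orthogonal to $a_{j,l}$. If $\langle a_\gamma,a^\perp\rangle\ne0$, then $\gamma$ is $j$, $j+1$, or a cell covered by (c). In each case $\|e_\gamma-S^{m_s}e_\gamma\|^2=2\|e_\gamma\|^2$. By (a), (2.15) and the Cauchy–Schwarz inequality,
$$|\langle z,a^\perp\rangle|\le C\sqrt{\ell_j}\,|z|_s\qquad(z\in Y). \tag{2.17}$$

**Step 2: test vectors.** Let $\Lambda$ be the linear map on $\operatorname{span}\{u_j\}$ with $\Lambda u_j=y_j$. In each window of stage $j$, let $\phi_s$ start at $1$, decrease by $1/\ell_j$ after each active index, and otherwise stay constant. For $s$ in a cell $c$ of window $l$ of stage $j$, put
$$w_s=y_c+\phi_s\Lambda(a_{j,l-1}-a_{j,l})\in Y.$$
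These vectors are bounded, and their $H_0$-components $p_s$ have norm at least $1/2$.

The second summand of $w_s$ has squared seminorm at most $C/(\nu_j^2\ell_j)$, and it is nonzero for at most $2\nu_j\ell_j$ indices of stage $j$. Together with (b), this gives $\sum|w_s|_s^2<\infty$.

By (a), both $\sum\|e_c\|$ and $\sum\ell_j^{-1/2}$ are finite, so $\{w_s-p_s\}$ has finite total variation. The difference $p_{s+1}-p_s$ vanishes unless $s$ is active, in which case it equals $(a_{j,l}-a_{j,l-1})/\ell_j$. Its components along $a_{j,l}$ and $a^\perp$ are then bounded by $C/(\nu_j^2\ell_j)$ and $C/(\nu_j\ell_j)$, respectively. Stage $j$ has $\nu_j\ell_j$ active indices. By (2.17), there are thus $b_s,d_s\ge0$ such that
$$|\langle z,w_{s+1}-w_s\rangle|\le b_s|z|_s+d_s\|z\|\quad(z\in Y),\qquad\sum(b_s^2+d_s)<\infty. \tag{2.18}$$

**Step 3: the iterates.** Suppose that $\epsilon\le\alpha_n\le1-\epsilon$, and let $x_0\in H$. Put
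$$v_s=x_{(s-1)N},\quad v_s'=x_{(s-1)N+1},\quad z_s=Pv_s'=Pv_{s+1},\quad\varepsilon_s=|v_s|_s+\|v_s'-z_s\|.$$
For linear nonexpansive $A$ we have $\|\alpha_nx+(1-\alpha_n)Ax\|^2\le\|x\|^2-\epsilon^2\|x-Ax\|^2$. Hence
$$\sum_{s\ge t}\varepsilon_s^2\le2\epsilon^{-2}\|v_t\|^2.$$
Also $\|v_s-z_s\|\le\varepsilon_s$ and $|z_s|_s\le3\varepsilon_s$. By Step 1, $x_n\rightharpoonup0$.

For $s$ in the tail covered by the stages,
$$\langle v_{s+1},w_{s+1}\rangle-\langle v_s,w_s\rangle=\langle z_s,w_{s+1}-w_s\rangle+\langle v_s'-v_s,w_s\rangle.$$
By (2.16), the last term has modulus at most $(\frac12|z_s|_s+\|v_s-z_s\|)|w_s|_s$. With (2.18), the whole difference has modulus at most
$$3\varepsilon_s(b_s+|w_s|_s)+d_s\|v_s\|.$$
So $\varphi(x_0)=\lim\langle v_s,w_s\rangle$ exists and is a bounded linear functional of $x_0$. Moreover, for some large $t$ independent of $x_0$,
$$|\varphi(x_0)-\langle v_t,w_t\rangle|\le\tfrac14\|v_t\|.$$

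No power of $U^*$ has a negative eigenvalue, so each $\alpha_nI+(1-\alpha_n)U^m$ has dense range. Each $\alpha_nI+(1-\alpha_n)P$ is invertible. We can therefore choose $x_0$ to make $v_t$ arbitrarily close to $w_t$. Since $\|w_t\|\ge1/2$, this shows that $\varphi\ne0$. Whenever $\varphi(x_0)\ne0$, the iterates do not tend to $0$ in norm.

To obtain one starting point for all parameter sequences, take the direct sum of countably many copies of $(H,U,P)$. Start at $(2^{-j}f_j)_j$, where $\{f_j\}$ is an orthonormal basis of $H$. For any parameter sequence as in the theorem, the orbit is weakly null. Some $\varphi(f_j)$ is nonzero, so the orbit does not converge strongly. □

**Theorem 2.4.** *Let $0\le\beta<1$. A schedule is resonant, so that Theorem 2.3 applies, in each of the following cases:*

(i) *$m_s=s+O(s^\beta)$;*

(ii) *$\{m_s\}$ is nondecreasing and unbounded, and $m_{s+1}-m_s=O(m_s^\beta)$.*

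*Proof.* Let $Q_p$ be the set of integers in $[(6/5)^p,(6/5)^{p+1})$. We use only sufficiently large $p$. If $m$ and $t$ lie in the same or adjacent sets $Q_p$, then $|m-t|\le0.44\,t$.

(i) Take the sets $Q_p$ as stages, with $\nu=p^2$ and $\ell=\lfloor|Q_p|/(3\nu)\rfloor$. Divide each stage into $\nu$ windows and each window into $\nu^3$ cells, as evenly as possible. For a cell with first element $t$, put
$$e_c=\nu^2\ell^{-1/2}\,e(t,\lfloor\ell/2\rfloor,\nu^{-3}),$$
in the notation of Lemma 1.5. Over one stage, $\sum\|e_c\|=\nu^6\ell^{-1/2}$ and $\sum\|e_c\|^{-2}=\ell$. As $\ell$ grows exponentially in $p$, (a) holds.

For $s\in c$ we have $|m_s-t|\le C\ell\nu^{-3}$. By Lemma 1.5(i), the stage contributes at most $C\nu\ell\cdot\nu^4\ell^{-1}\cdot\nu^{-6}=C/\nu$ to (b).

In the situation of (c) we have $|s-t|>\ell$, where $\ell$ belongs to the stage of $s$. Also $|m_s-s|=o(\ell)$, and the ratio of successive values of $\ell$ tends to $6/5$. So Lemma 1.5(ii) applies and gives (c).

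(ii) We partition the exponents, and then pass to their preimages under $s\mapsto m_s$, discarding empty cells. Let $L_m=\#\{s:m_s=m\}$. These finite multiplicities may be very irregular, so we truncate them:
$$\mu_\nu(A)=\sum_{m\in A}\min\{L_m,\nu^{20}\}.$$
Say that an interval $A$ has *level* $\nu$ if $4\nu^{21}\le\mu_\nu(A)\le2^{24}\nu^{21}$.

Every finite interval with $\mu_\nu(A)\ge4\nu^{21}$ splits into consecutive intervals of levels
$$\nu,\ 2\nu,\ \dots,\ 2^h\nu,\ \dots,\ 2\nu,\ \nu$$
for some $h\ge0$. Indeed, if $A$ does not have level $\nu$, remove from each end the shortest interval with $\mu_\nu\ge4\nu^{21}$. Each removed interval has $\mu_\nu\le5\nu^{21}$. The remainder has $\mu_{2\nu}\ge(2^{24}-10)\nu^{21}\ge4(2\nu)^{21}$, and induction on the length applies.

By the bound on the increments, the number of distinct values of $m_s$ in $Q_p$ grows at least exponentially in $p$. We can therefore split each $Q_p$ in this way, starting from $\nu=p^2$. Take the resulting intervals as stages, their levels as $\nu_j$, and $\ell_j=\nu_j^{20}$. Adjacent levels differ by a factor of at most $2$, and $\sum1/\nu_j\le\sum4/p^2<\infty$.

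Consider a stage of level $\nu$. Remove successively $\nu-1$ shortest initial intervals with $\mu_\nu\ge3\nu^{20}$. Each has $\mu_\nu<4\nu^{20}$. Together with the remainder they form $\nu$ windows, each corresponding to at least $3\nu^{20}$ indices $s$.

Call $m$ *heavy* if $L_m>\nu^{20}$. The stage contains at most $C\nu$ heavy exponents, and its other exponents account for at most $C\nu^{21}$ indices.

In a window $J$, let $d(t)=\operatorname{dist}(t,\mathbb Z\setminus J)$. Then $1\le d(t)\le t/2$. Form cells from left to right: a cell starting at $t$ ends just before the first $t'>t$ that is heavy or satisfies $t'\ge t+\nu^{-4}d(t)$. A cell ended by the second rule contributes at least $\nu^{-4}/2$ to the sum
$$\sum_{m\in J}\frac1{d(m)}\le2(1+\log|J|)\le C\nu.$$
Hence the stage has at most $C\nu^6$ cells.

For a cell starting at $t$, put $e_c=\nu^{-7}e(t,d(t),\theta)$, where $\theta^{-2}$ is the number of indices $s$ in the stage. The count of cells gives (a).

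In such a cell, $m=t$ if $m$ is heavy, and $|m-t|\le\nu^{-4}d(t)$ otherwise. By Lemma 1.5(i), the stage contributes at most
$$C\nu^{-14}\big(1+\nu^{21}\nu^{-8}\big)\le C/\nu$$
to (b). Finally, in the situation of (c) we have $d(t)\le|m_s-t|\le t/2$, so Lemma 1.5(ii) applies. □

**Corollary 2.5.** *Let $N\ge2$ and $\alpha_n=\alpha\in(0,1)$. Let $\{m_s\}$ be nondecreasing, with $m_{s+1}-m_s=O(m_s^\beta)$ for some $\beta<1$. Then (1.2) converges strongly for all linear nonexpansive $T_0,\dots,T_{N-1}$ on $\ell^2$ and all starting points if and only if $\{m_s\}$ is bounded.*

*Proof.* A bounded nondecreasing schedule is eventually constant. Theorem 1.2 then applies to the product over one cycle, and $\|x_{n+1}-x_n\|\to0$. The converse follows from Theorems 2.3 and 2.4. □

**Remark 2.6.** For linear families and a constant parameter, Theorem 2.1 replaces the compactness assumptions of [12, Theorems 2.2 and 2.4] by a change in the order of the powers. No anchor, hybrid projection or commutativity is needed. Each power is still used exactly once, and at the end of every block the two schedules have used the same powers.

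**Remark 2.7.** The shuffled schedule satisfies $|m_s-s|=O(s)$. By Theorem 2.4(i), when $N\ge2$, no rearrangement with $|m_s-s|=O(s^\beta)$, $\beta<1$, can take its place. Case (ii) covers every unbounded schedule with increments $0$ or $1$, however slowly it grows, and the schedules $\lceil s^a\rceil$ for all $a>0$.

**Remark 2.8.** Two ideas are adapted from earlier work. Deducing strong convergence from the near invariance of correlations goes back to the treatment of odd mappings by Baillon, Bruck and Reich [3]. There the invariance comes from iterating a single mapping, while here it is supplied by Lemma 1.4 and the change of time. Moving an orbit through successive orthogonal directions with summable losses is the plan of the counterexamples of Hundal [9], Kopecká and Müller [10], and Kopecká and Paszkiewicz [11]. Those examples use a nonlinear projection or a specially chosen order of the mappings, whereas Theorem 2.3 uses two linear mappings in cyclic order.

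**Remark 2.9.** By translation, Theorem 2.1 also holds for affine mappings with a common fixed point. We make no claim of strong convergence for variable parameters or for general nonlinear mappings.
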